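# A Complexity Classification of Finite Total Architectures in Decentralized Discrete-Event Systems with Finite Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An architecture for decentralized observation or control is a rule that fuses local decisions into a binary verdict. Ritsuka and Rudie showed that solving a problem under an architecture, and comparing two architectures, both amount to finding a graph morphism. We determine the complexity of this task for every fixed fusion rule that has finitely many local decisions and is defined on all their combinations, with any number of agents. On explicitly listed finite inputs, both problems take polynomial time if the rule is a priority list whose default is a parity, an AND–OR of two teams of two agents or its negation, or a "duel" of two agents with two tie-breaks. For every other such rule, both are NP-complete. When finite languages are given by acyclic automata, solvability is in P for pure priority lists, PSPACE-complete for the other listed rules, and NEXPTIME-complete for all the rest.

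**Keywords:** Discrete-event systems, supervisory control, fusion rules, computational complexity, constraint satisfaction.

## 1 Introduction

A decentralized architecture is useful when it solves many problems and when its solutions can be found at a reasonable cost.

The first requirement has driven the development of the conjunctive [12, 23], disjunctive [17], mixed [27], conditional [28], inference-based [14] and multi-decision [11] architectures. Ritsuka and Rudie [19] placed fusion rules in one framework. A problem is solvable exactly when its observation graph maps to the decision graph of the rule, and rules are compared by maps between their decision graphs. They note that, for finite graphs, finding such a map is a problem in NP and may be hard.

This leaves the second requirement open: *for which architectures can the morphism be found efficiently?* Earlier work gives three kinds of partial answer.

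1. Individual architectures have been analysed. The conjunctive one can be verified in polynomial time [22], whereas exclusive-or is undecidable on regular languages [26]. For automatic structures, Cuvelier and Morvan [13] characterize the finite targets whose morphism problem is decidable. These undecidability results do not concern finite inputs.
2. A morphism problem with a fixed finite target is a constraint satisfaction problem. It is therefore in P or NP-complete, by the theorem of Bulatov [7] and Zhuk [29]. Their criterion is the existence of an auxiliary operation satisfying certain identities. It does not describe the rules that have one.
3. Explicit descriptions are known for two-valued variables [24] and for several classes of binary relations. A total rule for two agents is a bipartite tournament, so that case is essentially covered by Bang-Jensen and Hell [2] and by Barto, Kozik and Niven [5]. The closest recent result is the structural dichotomy of Barsukov and Guzmán-Pro [3] for reflexive complete 2-edge-coloured graphs.

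This paper gives an explicit description for all finite total rules, with no bound on the number of agents or of decisions. The answer is short. First remove, repeatedly, any decision that settles the verdict by itself. Unless P = NP, what remains of a tractable rule is either a parity or one of two explicit kinds of rule involving at most four agents. One of these kinds, the duels, is an infinite family that first appears with three agents. The proof does not use the Bulatov–Zhuk theorem.

The argument is arranged as follows.

- Section 2 states the computational problems.
- Section 3 defines the tractable rules, states the classification, and gives the algorithms.
- Section 4 proves that the list is complete. This is the main contribution.
- Section 5 applies the result to known architectures and to the choice of an architecture.

## 2 Decentralized Problems

There are $n\ge2$ agents, and agent $i$ has a finite nonempty set $D_i$ of decisions. Elements of $\mathcal D=D_1\times\dots\times D_n$ are called *points*. A *rule* is a function $f\colon\mathcal D\to\{0,1\}$. A *partial rule* may be undefined at some points. Thus an unqualified rule is always finite and total.

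The rule $f$ is fixed in each of the following problems.

**Problem 1 (Observation).** Given finite languages $K\subseteq L\subseteq\Sigma^*$ and natural projections $P_1,\dots,P_n$, decide whether there are local decision functions $f_i\colon P_i(L)\to D_i$ such that, for all $s\in L$,
$$f(f_1P_1(s),\dots,f_nP_n(s))=1\iff s\in K .$$

We write $\mathrm{Obs}(f)$ for this problem when the strings are listed. We write $\mathrm{Obs}^{\mathrm{aut}}(f)$ when $L$ and $K$ are the marked languages of acyclic deterministic automata.

**Problem 2 (Comparison).** Given the table of a partial rule $g$ for $n$ agents, decide whether $f$ is at least as permissive as $g$, that is, whether $f$ solves every observation problem that $g$ solves.

We write $\mathrm{Cmp}(f)$ for this problem. In coordinates, the morphism criterion reads as follows.

**Theorem 1 (Ritsuka and Rudie [19]).** *The rule $f$ is at least as permissive as $g$ if and only if there are maps $h_1,\dots,h_n$ with $f(h_1(d_1),\dots,h_n(d_n))=g(d)$ for all $d$ in the domain of $g$.*

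A *system* is a finite set of constraints $f(v_1,\dots,v_n)=b$, where $b\in\{0,1\}$ and $v_i$ is a variable belonging to agent $i$. Different agents have different variables. A solution gives the variables of agent $i$ values in $D_i$ and satisfies every constraint.

**Lemma 2.** *The problems $\mathrm{Obs}(f)$ and $\mathrm{Cmp}(f)$ are polynomial-time equivalent to the solvability of systems.*

*Proof.* An observation problem is a system with variables $(i,P_i(s))$ and one constraint per string. Conversely, encode each constraint by a string $\eta\,v_1\cdots v_n$, where $\eta$ is a fresh unobservable event and only agent $i$ observes $v_i$. Put this string in $K$ when $b=1$.

By Theorem 1, the table of $g$ is a system. Conversely, a system is such a table unless it prescribes both values for one tuple of variables. In that case it is unsolvable, and we output a fixed negative instance of $\mathrm{Cmp}(f)$: the rule testing whether agents 1 and 2 name the same one of $|D_1|+1$ symbols. ∎

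## 3 An Explicit List of Tractable Fusion Rules

**Definition (Base rules).** Below, $c\in\{0,1\}$ and each $\chi_i\colon D_i\to\{0,1\}$ is arbitrary. A *base rule* is a rule of one of three kinds.

- A *parity rule* is $c\oplus\chi_1(d_1)\oplus\dots\oplus\chi_n(d_n)$. Constant rules are included.
- A *two-team rule* is $c\oplus\big((\chi_i(d_i)\wedge\chi_j(d_j))\vee(\chi_k(d_k)\wedge\chi_l(d_l))\big)$, for distinct agents $i,j,k,l$.
- A *duel* has two contestants $i\ne j$ and referees $k,l\notin\{i,j\}$, where $k=l$ is allowed. For an even $N\ge2$, the contestants have *bids*
$$\beta_i\colon D_i\to\{0,N\}\cup\{1,3,\dots,N-1\},\qquad \beta_j\colon D_j\to\{0,2,\dots,N\},$$
and the referees have tie-breaks $\zeta\colon D_k\to\{0,1\}$ and $\omega\colon D_l\to\{0,1\}$. The verdict is
$$\begin{cases}1&\text{if }\beta_i(d_i)>\beta_j(d_j),\\ 0&\text{if }\beta_i(d_i)<\beta_j(d_j),\\ \zeta(d_k)&\text{if both bids are }0,\\ \omega(d_l)&\text{if both bids are }N.\end{cases}$$

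Each kind is closed under shrinking the decision sets and under negating the verdict. To negate a duel, replace each bid $\beta$ by $N-\beta$, and exchange and negate the tie-breaks.

**Definition (Tame rules).** A *priority list* is a finite sequence of tests $(i,T,b)$ with $T\subseteq D_i$, followed by a default rule. At a point $d$, it returns the value $b$ of the first test with $d_i\in T$. If there is no such test, it returns the value of the default. A rule is *tame* if it is a priority list whose default is a base rule. It is a *priority rule* if the default can be taken constant.

**Example 1.** Priority rules are decision lists in the sense of Rivest [21], with each test reading one agent. Conjunction and disjunction are priority rules. So is fusion by least ambiguity level [14], when the levels are bounded and ties and abstentions are resolved by fixed verdicts.

Majority of three bits is the duel with $N=2$, $\beta_1=2d_1$, $\beta_2=2(1-d_2)$ and $\zeta=\omega=d_3$.

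We can now state the main results.

**Theorem 3.** *Let $f$ be a finite total rule. If $f$ is tame, then $\mathrm{Obs}(f)$ and $\mathrm{Cmp}(f)$ are in P, and a solution or morphism can be constructed in polynomial time when one exists. Otherwise both problems are NP-complete.*

**Theorem 4.** *Let $f$ be a finite total rule. Then $\mathrm{Obs}^{\mathrm{aut}}(f)$ is*

1. *in P if $f$ is a priority rule;*
2. *PSPACE-complete if $f$ is tame but is not a priority rule;*
3. *NEXPTIME-complete if $f$ is not tame.*

In the third case, the absence of a polynomial-time algorithm is unconditional.

To recognize tame rules, we need some terminology. The *slice* of $u\in D_i$ is the function $f(u,\cdot)$ of the other agents' decisions. Two decisions of an agent are *twins* if their slices coincide. Deleting one of two twins does not change which systems are solvable, whether the rule is tame, or whether it is a priority rule.

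A decision is *decisive* if its slice is constant. Starting from $f$, delete decisive decisions one at a time, stopping when the current rule is constant or has no decisive decision. We call the result a *residual* of $f$.

**Lemma 5.** *Let $r$ be a residual of $f$. Then $f$ is tame if and only if $r$ is a base rule, and $f$ is a priority rule if and only if $r$ is constant. Moreover, if $f$ is tame, then every restriction of $f$ to a box $\prod_i E_i$ that has no decisive decision is a base rule.*

*Proof.* The deleted decisions, in their order of deletion, form a priority list for $f$ with default $r$. The data defining $r$ can be extended to those decisions by copying the data of surviving ones. This proves both "if" statements.

Conversely, take a priority list for $f$ and a box on which $f$ has no decisive decision. No test is met by a decision of the box, since a decision meeting the earliest such test would be decisive there. So $f$ agrees with its default on the box. In particular, the default is not constant. When $r$ is non-constant, apply this to the box of $r$. ∎

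*Proof of the upper bounds in Theorems 3 and 4.* Guessing the local decisions gives membership in NP and NEXPTIME.

Let $a\in D_i$ be a decisive decision of a non-constant rule, with verdict $b$. Call a variable of agent $i$ *pure* if every constraint containing it has value $b$. Only pure variables can take the value $a$, and giving them this value satisfies their constraints. Hence we may delete those constraints and delete $a$ from $D_i$, without changing solvability. This is the elimination underlying inference-based supervision [14]. After a constant number of such steps, a tame rule has become a base rule.

For a parity rule, the remaining constraints are linear equations modulo 2.

For a two-team rule, they are 2-SAT clauses. Indeed, $x_1x_2\vee x_3x_4$ equals
$$(x_1\vee x_3)(x_1\vee x_4)(x_2\vee x_3)(x_2\vee x_4),$$
and its negation is $(\bar x_1\vee\bar x_2)(\bar x_3\vee\bar x_4)$. For both kinds of rule, we fix the bits of any agent whose $\chi_i$ is constant.

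For a duel, represent each bid by the bits $[\beta\ge t]$, and each referee variable by its one or two tie-break bits. Clauses of size at most two express that these bits come from an available decision. Verdict 1 is equivalent to
$$\beta_i\ge\beta_j,\qquad \beta_i=0\Rightarrow\zeta=1,\qquad \beta_j=N\Rightarrow\omega=1,$$
and verdict 0 is equivalent to
$$\beta_i\le\beta_j,\qquad \beta_j=0\Rightarrow\zeta=0,\qquad \beta_i=N\Rightarrow\omega=0.$$
The inequality $\beta_i\ge\beta_j$ is the conjunction of the implications $[\beta_j\ge t]\Rightarrow[\beta_i\ge t]$. So we again obtain 2-SAT. This proves the tame case of Theorem 3.

On a system of size $M$, these decision procedures need only $O(\log^2M)$ space. The elimination steps take logarithmic space, 2-SAT is in NL, and rank modulo 2 is in $\mathrm{NC}^2$ [15]. The system described by acyclic automata has at most exponential size and can be generated in polynomial space. Recomputing its bits on demand gives membership in PSPACE.

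Finally, let $f$ be a priority rule. Start with $X_1=K$ and $X_0=L-K$. An elimination step replaces $X_b$ by $X_b\cap P_i^{-1}P_i(X_{1-b})$, which takes one product of nondeterministic automata. After a constant number of products, the rule is a constant $c$. It remains to test whether $X_{1-c}$ is empty. ∎

## 4 A Structural Approach to Rule Out All Other Fusion Rules

We use the algebraic approach to constraint satisfaction [9]. In this paper, a *polymorphism* of $f$ is a family of operations $p_i\colon D_i^r\to D_i$, satisfying $p_i(u,\dots,u)=u$, whose coordinatewise action $p$ on points satisfies
$$f(x^1)=\dots=f(x^r)=b\implies f(p(x^1,\dots,x^r))=b .$$
We omit the subscript $i$. Polymorphisms are closed under composition and under identification of arguments. A polymorphism is *cyclic* if its arity is at least three and it is unchanged by a cyclic shift of its arguments.

A relation among decisions is *invariant* if every polymorphism preserves it. The sets $f^{-1}(0)$ and $f^{-1}(1)$ and all singletons are invariant. So is every relation defined from invariant ones by conjunction and existential quantification.

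We quote three results.

- **Fact A** [8, 4]. For a finite idempotent algebra $A$, either some subalgebra maps homomorphically onto a two-element algebra whose operations are all projections, or $A$ has a cyclic term operation of every prime arity greater than $|A|$.
- **Fact B** [5]. If a finite digraph without sources or sinks is preserved by a weak near-unanimity operation, then it retracts onto a disjoint union of directed cycles. Idempotent cyclic operations are weak near-unanimity operations.
- **Fact C** [1]. Let $R\subseteq\{0,1\}^n$, with $n\ge2$, be closed under coordinatewise majority, and let $z\notin R$. Then there are two coordinates on which no member of $R$ agrees with $z$.

Given disjoint nonempty sets $B_0,B_1\subseteq D_i$, the *lift* of a Boolean relation $\rho$ is the union of the sets $B_{b_1}\times\dots\times B_{b_k}$ over $(b_1,\dots,b_k)\in\rho$.

**Lemma 6.** *Either $f$ has a cyclic polymorphism, or there are $B_0,B_1$ for which the lift of every Boolean relation is invariant.*

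*Proof.* Apply Fact A to $\mathcal D$, with all polymorphisms as operations. If none is cyclic, take a minimal subalgebra $B$ that has a homomorphism $\chi$ onto an algebra of projections on $\{0,1\}$.

Some coordinate $i$ is non-constant on $B$. Its fibres are proper subalgebras, so $\chi$ is constant on each of them. Hence the sets $B_b=\{x_i:x\in B,\ \chi(x)=b\}$ are disjoint. Every polymorphism preserves their union and acts on the two classes as a projection, so it preserves every lift. ∎

**Lemma 7.** *Let $f$ be twin-free, and let $B_0,B_1$ be disjoint nonempty sets of decisions of one agent.*

1. *If the lift of every Boolean relation is invariant, then $\mathrm{Obs}(f)$ and $\mathrm{Cmp}(f)$ are NP-hard and $\mathrm{Obs}^{\mathrm{aut}}(f)$ is NEXPTIME-hard.*
2. *If the lift of $\ne$ is invariant, then $\mathrm{Obs}^{\mathrm{aut}}(f)$ is PSPACE-hard.*

The proof consists of standard encodings and is given in the Appendix.

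Call a rule *reduced* if it is twin-free, has no decisive decision, and gives every agent at least two decisions. The classification rests on the following theorem.

**Theorem 8.** *A reduced rule with a cyclic polymorphism is a base rule. Moreover, some agent has decisions $u\ne v$ for which $\{(u,v),(v,u)\}$ is invariant.*

*Proof of the lower bounds in Theorems 3 and 4, given Theorem 8.* Assume that $f$ is twin-free. If it has no cyclic polymorphism, then Lemmas 6 and 7 give all the lower bounds. So suppose that it has one.

Let $a\in D_i$ be a decisive decision with verdict $b$, deleted in forming a residual. Since $a$ has no twin, $D_i-\{a\}$ is the $i$th projection of $f^{-1}(1-b)$, and is invariant. Thus all polymorphisms restrict to the smaller rule. That rule is still twin-free, since a point containing $a$ never distinguishes two decisions of another agent.

By induction, the residual is twin-free and inherits every polymorphism. If it is constant, then $f$ is a priority rule and no lower bound is claimed. Otherwise it becomes reduced when agents with one decision are dropped. Theorem 8 and Lemma 5 then show that $f$ is tame. The relation in Theorem 8 is invariant for $f$ as well, so Lemma 7 gives PSPACE-hardness. ∎

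For the rest of this section, $f$ is reduced and has a cyclic polymorphism. The word "dually" refers to replacing $f$ by $1-f$, which has the same polymorphisms.

### 4.1 Decisions are almost linearly ordered

Slices are also defined for tuples $u\in D_I=\prod_{i\in I}D_i$, where $I$ is a set of agents. We compare slices pointwise. Write $u\to v$ if $f(u,y)=0$ and $f(v,y)=1$ for some $y$. This relation is invariant and has no loops.

**Lemma 9.** *For each $I$, at most one unordered pair of the functions $f(u,\cdot)$, $u\in D_I$, is incomparable.*

*Proof.* Tuples with different slices are joined by an arc, and tuples with incomparable slices form a 2-cycle. Suppose there is a 2-cycle. Let $S$ be the set of tuples having both an incoming and an outgoing walk of length $|D_I|$. The set $S$ is invariant and contains every 2-cycle. It induces a weakly connected digraph without sources or sinks.

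By Fact B, this digraph retracts onto a directed cycle. That cycle contains the image of a 2-cycle and is not a loop, so it has length two. Hence $S$ has no three pairwise joined vertices, and only two slices occur in it. ∎

Order each $D_i$ by its slices. Then $f$ is monotone, and $u\to v$ means $v\not\le u$. By Lemma 9, $D_i$ consists of linearly ordered *levels*. Each level is a single decision, except that one level may consist of two incomparable decisions. We call that level the *fork*, and its members *mates*.

Two distinct decisions are *adjacent* if they lie in the same level or in consecutive levels. They then form an *edge*.

Every edge is invariant. Indeed, $\{v:v\ge u\}$ is the intersection of the invariant sets $\{v:f(v,y)=1\}$ over all $y$ with $f(u,y)=1$. Dually, $\{v:v\le u\}$ is invariant. An edge between consecutive levels is an intersection of two such sets. The fork is the set of vertices on 2-cycles of $\to$.

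### 4.2 No decision absorbs an adjacent one

Examining binary polymorphisms on two-element sets is a method of Bulatov [6]. The next lemma shows what it yields for a total rule without decisive decisions.

**Lemma 10.** *Every binary polymorphism restricts to a projection on every edge.*

*Proof.* An idempotent binary operation on two elements is either a projection or commutative. Suppose that a polymorphism $q$ is commutative on some edge, and put $x\cdot y=q(x,q(y,x))$. This polymorphism agrees with $q$ on the edges where $q$ is commutative. On all other edges it is the first projection.

Say that an edge $\{u,v\}$ *points to* $u$ if $u\cdot v=v\cdot u=u$. Thus $u\cdot v=u$ unless the edge points to $v$. A fork $\{a,b\}$ points to neither member, because $a\to b$ and $b\to a$ give $a\cdot b\to b\cdot a$.

Call $u$ *high* if an edge $\{v,u\}$ with $v<u$ points to $u$. Define *low* dually. By assumption, some decision is high or low.

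*Step 1: the positions of high and low decisions.* Let $v<u$ be adjacent, with their edge pointing to $u$. Let $w\not\le u$ be adjacent to $u$. From $v\to u$ and $u\to w$ we get $u=v\cdot u\to u\cdot w$. So $u\cdot w=w$, and $\{u,w\}$ points to $w$.

Consequently $u$ has no mate, $u$ is not low, and all decisions above $u$ are high. The high decisions therefore form a final segment of singleton levels. Dually, the low decisions form an initial segment of singleton levels.

Call the remaining decisions *neutral*. Each agent has one. If it has high decisions, the level just below the least of them is neutral. Otherwise its top level is neutral. Fix a point $o$ whose entries are all neutral.

*Step 2: the effect of a high decision.* Let $v<u$ be adjacent, with their edge pointing to $u$, and suppose that $f(v,y)=0$ and $f(u,y)=1$. We claim that
$$f(u,y')=1\quad\text{whenever each }y'_j\text{ is either at least }y_j\text{ or not low.}\tag{1}$$

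Take a minimal $z\le y$ with $f(u,z)=1$. By monotonicity, $f(v,z)=0$. If $z\cdot z'=z$, then $(v,z)\cdot(u,z')=(u,z)$, which forces $f(u,z')=1$.

Now lower a single entry $z_j$ to an adjacent decision $w$. By minimality, the verdict with $u$ becomes 0. So $z_j\cdot w\ne z_j$, and $w$ is low. It follows that every decision strictly below $z_j$ is low.

For $y'$ as in (1), each $y'_j$ is therefore at least $z_j$ or is the mate of $z_j$. Let $z'_j=y'_j$ in the latter case, and $z'_j=z_j$ otherwise. Then $z\cdot z'=z$ and $z'\le y'$, which proves (1).

Since $v<u$, a suitable $y$ always exists. So a point with a high entry and no low entry has verdict 1. Dually, a point with a low entry and no high entry has verdict 0.

*Step 3: pairwise contests.* Let $u$ be high and $w$ low, belonging to different agents. Say that $u$ *beats* $w$ if substituting both into $o$ gives verdict 1. Otherwise $w$ beats $u$. We claim the following.

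> **(B)** Let $x$ have a non-neutral entry. If $f(x)=1$, then some high entry of $x$ beats all its low entries. If $f(x)=0$, then some low entry beats all its high entries.

By duality, assume $f(x)=1$. The claim is immediate if $x$ has no low entry. Otherwise take a minimal $z\le x$ with $f(z)=1$. It has a low entry, so by Step 2 it has a high entry $z_i$.

By minimality, (1) applies with $u=z_i$ and with $y$ the rest of $z$. For each low entry $x_j$, it gives verdict 1 at the point having $z_i$, $x_j$, and the entries of $o$ elsewhere. Since $x_i\ge z_i$, the entry $x_i$ is high and beats $x_j$. This proves (B).

*Step 4: a shortest cycle.* Write $\top_i$ for the greatest decision of an agent with high decisions, and $\bot_j$ for the least decision of an agent with low decisions. Since $\top_i$ is not decisive, (B) shows that some low decision beats it. By monotonicity, some $\bot_j$ does. Dually, each $\bot_j$ is beaten by some $\top_i$.

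The relation "beats" thus has a cycle on these extreme decisions. Take a shortest one. It alternates between high and low decisions, has length at least four, and has no chord. But $\top_i$ and $\bot_j$ are joined whenever $i\ne j$. So the length is four or six, and in the latter case opposite vertices belong to the same agent.

A cycle of length four involves four different agents. Substituting its four decisions into $o$ contradicts (B), since each is beaten by another.

After renumbering, a cycle of length six has the form
$$\top_1,\ \bot_2,\ \top_3,\ \bot_1,\ \top_2,\ \bot_3,$$
where each decision beats the next and the last beats the first. Fix all other agents at $o$. Let $c$ be the greatest low decision of agent 3 that beats $\top_1$. Choose an adjacent $c'>c$ such that $\{c,c'\}$ points to $c$.

No low decision of agent 2 beats $\top_1$, and $c'$ is not a low decision that beats $\top_1$. Hence (B) gives $f(\top_1,y',c')=1$ for every $y'\in D_2$. Put
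$$U=\{y\in D_2:f(\top_1,y,c)=1\}.$$
Since $\top_2$ beats $c$, (B) gives $\top_2\in U$. Since $c$ beats $\top_1$, (B) also shows that every member of $U$ is high. Multiplying $(\top_1,y,c)$ and $(\top_1,y',c')$ in both orders gives
$$y\cdot y'\in U\quad\text{and}\quad y'\cdot y\in U\qquad(y\in U,\ y'\in D_2).$$

The cycle is unchanged when $\top$ and $\bot$ are exchanged. So the dual argument gives a nonempty set $U'\subseteq D_2$ of low decisions with the same property. For $y\in U$ and $y'\in U'$, the decision $y\cdot y'$ is both high and low. This contradicts Step 1. ∎

Let $p$ be any polymorphism and $x$ a tuple over an edge $\{u,v\}$. Identify the arguments of $p$ at which $x$ has the same entry. Lemma 10 then shows that exchanging $u$ and $v$ in $x$ changes $p(x)$. In other words, $p$ is *self-dual* on every edge. This proves the second assertion of Theorem 8.

### 4.3 Two agents suffice to certify a verdict

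**Lemma 11.** *Either $f$ is a parity rule, or some ternary polymorphism $m$ acts as majority on every edge.*

*Proof.* Let $p_e$ be the Boolean function induced by a polymorphism $p$ on an edge $e$. By self-duality, it does not depend on how $e$ is identified with $\{0,1\}$.

A *link* between edges $e,e'$ is an invariant proper subset of $e\times e'$ that projects onto both edges. A link of size two is a bijection, so it gives $p_e=p_{e'}$. A link of size three can be identified with $\le$. It gives $p_e(x)\le p_{e'}(x')$ whenever $x\le x'$. By self-duality, $p_e=p_{e'}$ again, and this function is monotone.

We show that links connect all edges. Suppose $u\to v\to w$, where $\{u,v\}$ and $\{v,w\}$ are distinct edges of one agent. The restriction of $\to$ to their product is a link, and it has size three when $u<w$. These links join successive edges between levels, and join the fork to every edge meeting it. So they connect all edges of the agent. An agent with at least three decisions has such a link of size three.

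A *square* is obtained by letting two agents range over one edge each and fixing the others. If $f$ depends on both coordinates of a square, then one of its fibres on that square is a link. There is such a link of size three when the square contains an odd number of ones.

Suppose the agents split into nonempty sets $I,J$ with no link between them. Choose a point $x$ at which a move along an edge of $I$ changes the verdict, and a point $x'$ with the same property for $J$. Each square between $I$ and $J$ depends on at most one coordinate. So the first move still changes the verdict after any sequence of moves in $J$, and symmetrically for the second. Both therefore change the verdict at $(x_I,x'_J)$. Their square depends on both coordinates, a contradiction.

If no link has size three, then every agent has two decisions and every square contains an even number of ones. All second differences of $f$ modulo 2 vanish, so $f$ is a parity rule.

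Otherwise a cyclic polymorphism induces the same monotone self-dual function on every edge, and this function is not a projection. Call a set of arguments *winning* if its indicator has value 1. A minimal winning set $W$ has at least two elements, since otherwise the function would be a projection. Split $W$ into nonempty parts $W_1,W_2$, and let $W_3$ be its complement. None of the three is winning. Identifying the arguments within each gives majority, by self-duality. ∎

From now on, assume that $m$ exists. A *team* is a set of two agents. A *$b$-certificate* is a choice of decisions for a team that forces verdict $b$.

**Lemma 12.**

1. *Every point contains a certificate.*
2. *Let $\{a,b\}$ be a fork. If $c$ is on the level just below it, then $f(c,\cdot)=f(a,\cdot)\wedge f(b,\cdot)$. If $d$ is on the level just above it, then $f(d,\cdot)=f(a,\cdot)\vee f(b,\cdot)$.*

*Proof.* (1) By duality, let $f(x)=1$. Take a minimal $z\le x$ with $f(z)=1$. If $z_j$ is on the lowest level of $D_j$, let $E_j$ be that level. Otherwise let $E_j$ consist of $z_j$ and an adjacent smaller decision.

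On $E=\prod_jE_j$, the polymorphism $m$ acts as majority. By Fact C applied to $E\cap f^{-1}(0)$, there is a team $J$ such that all points of $E$ agreeing with $z$ on $J$ have verdict 1. By minimality of $z$, every $z_j$ with $j\notin J$ is on its lowest level. So every point agreeing with $x$ on $J$ lies above a point of $E$ agreeing with $z$ on $J$. Hence $x_J$ is a certificate.

(2) Put $t=m(a,b,c)$. From $a\to b$, $b\to a$ and $c\to a$ we obtain $t\to m(b,a,a)=a$. Using $c\to b$ instead gives $t\to b$. So $t$ is below the fork. Also $t\ge c$, since the decisions at least $c$ form an invariant set. Thus $t=c$.

Let $Y=\{y:f(a,y)=f(b,y)=1\}$ and $Y_c=\{y:f(c,y)=1\}$. Both are upward closed, and $\emptyset\ne Y_c\subseteq Y$. Suppose that $y\in Y$ and $y'\in Y_c$ are equal or adjacent in each coordinate. Then
$$m\big((a,y),(b,y),(c,y')\big)=(c,y),$$
so $y\in Y_c$.

The set $Y_c$ contains a tuple with all entries on top levels. By the preceding observation, it contains every such tuple of $Y$. Every member of $Y$ is reached from one of these by descending one level at a time within $Y$. Hence $Y_c=Y$. The statement about $d$ is dual. ∎

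### 4.4 From certificates to base rules

**Lemma 13.** *Let $n\ge3$. Suppose that, whenever $f(p,q,\cdot)$ is non-constant for $(p,q)\in D_1\times D_2$, it depends on only one agent, and one of $p,q$ is the greatest decision of its agent while the other is the least. Then $f$ is a duel.*

*Proof.* Some $f(p,q,\cdot)$ is non-constant, because agent 3 has no twins. By symmetry, assume that $D_1$ has a greatest decision and $D_2$ has a least one.

We first exclude forks in $D_1$ and $D_2$. Members of a fork are neither greatest nor least, so all functions $f(p,q,\cdot)$ involving them are constant. If either agent has a fork, it follows that both do, say $\{a,b\}$ and $\{a',b'\}$, with
$$f(a,a',\cdot)=f(b,b',\cdot)=1,\qquad f(a,b',\cdot)=f(b,a',\cdot)=0.$$
Let $d$ be just above $\{a,b\}$ and $c'$ just below $\{a',b'\}$. Lemma 12 gives both
$$f(d,c',\cdot)=f(a,c',\cdot)\vee f(b,c',\cdot)=0$$
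and
$$f(d,c',\cdot)=f(d,a',\cdot)\wedge f(d,b',\cdot)=1,$$
which is impossible.

So $D_1$ and $D_2$ are chains. Write $\bot$ and $\top$ for their ends, and put $\zeta=f(\bot,\top,\cdot)$ and $\omega=f(\top,\bot,\cdot)$. If $\zeta$ were constant, then $\bot\in D_1$ or $\top\in D_2$ would be decisive. Likewise, $\omega$ is non-constant. All other functions $f(p,q,\cdot)$ are constant. By monotonicity, those with $p=\bot$ or $q=\bot$ equal 0, and those with $p=\top$ or $q=\top$ equal 1.

Let $q_1>\dots>q_r$ be the interior decisions of agent 2, and put $N=2r+2$. Set
$$\beta_1(\bot)=\beta_2(\top)=0,\qquad \beta_1(\top)=\beta_2(\bot)=N,\qquad \beta_2(q_k)=2k.$$
For each interior $p\in D_1$, there is $t\in\{0,\dots,r\}$ such that $f(p,q_k,\cdot)=1$ exactly when $k\le t$. Set $\beta_1(p)=2t+1$. These bids, with the tie-breaks $\zeta$ and $\omega$, define $f$. ∎

*Proof of Theorem 8.* It remains to show that $f$ is a base rule when $m$ exists. We repeatedly use the fact that a 0-certificate and a 1-certificate must *clash*: they give different decisions to some common agent.

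**Two agents.** If $D_1$ had a greatest decision $p$, then any $q$ with $f(p,q)=0$ would be decisive, and such a $q$ exists. Dually, $D_1$ has no least decision. So $D_1$ is just a fork, and so is $D_2$. A $2\times2$ table without a constant row or column is a parity rule.

**Three agents.** A decision occurring in no 0-certificate is greatest, because every verdict 0 at that decision is forced by the other two agents. Dually, a decision occurring in no 1-certificate is least.

Now let $p$ occur in certificates of both values. Since they must clash, all certificates containing $p$ use the same second agent $j$. We then say that $p$ *watches* $j$.

Draw an arc from $i$ to $j$ if some decision of $i$ watches $j$. There is no directed triangle, since the three decisions involved would form a point without a certificate. We claim that some agent has no incoming arc.

Otherwise there is a 2-cycle and an arc from it to the third agent. After renumbering, some $a\in D_1$ watches 2, some $b\in D_1$ watches 3, and some $q\in D_2$ watches 1. Combining a 1-certificate containing $a$ with a 0-certificate containing $b$, and conversely, shows that $a$ and $b$ are incomparable. They form the fork of $D_1$.

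The only possible certificate in a point $(a,q,r)$ is $(a,q)$. So $f(a,q,\cdot)$ is constant, and by duality we may assume it is 0. The function $f(b,q,\cdot)$ is non-constant, since $b$ watches 3. As $q$ watches 1, there is $d\in D_1$ with $f(d,q,\cdot)=1$. This $d$ must lie above the fork.

Every decision above the fork occurs in 1-certificates with both other agents. It therefore occurs in no 0-certificate, and is greatest. So $d$ is just above the fork. Lemma 12 now gives $f(d,q,\cdot)=f(b,q,\cdot)$, a contradiction. The claim follows.

Let agent 3 be unwatched. A decision forming a 1-certificate with agent 3 then occurs in no 0-certificate, so it is greatest. A decision forming a 0-certificate with agent 3 is least. If $f(p,q,\cdot)$ is non-constant, both kinds occur among $p,q$. No decision is both greatest and least, so Lemma 13 applies.

**At least four agents.** Let $G_b$ be the set of teams that carry a $b$-certificate, viewed as a graph on the agents. Every team of $G_0$ meets every team of $G_1$. Neither graph has an isolated vertex. To see this, take two points that differ only at agent $i$ and have different verdicts; their certificates must involve $i$.

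Suppose that neither graph has two disjoint teams. As $n\ge4$, both are spanning stars. Their centres coincide, since otherwise some team of one would miss a team of the other. For a decision $p$ of the centre, all certificates containing $p$ use the same second agent. So its slice is a non-constant function of that agent alone. Each of the $n-1$ leaves occurs in this way. This gives three pairwise incomparable slices, contrary to Lemma 9.

By duality, assume that $G_1$ contains the teams $12$ and $34$. Every team of $G_0$ meets both, so $n=4$ and $G_0\subseteq\{13,24,14,23\}$. Having no isolated vertex, $G_0$ contains two disjoint teams, which we may take to be $13$ and $24$. Then $G_1\subseteq\{12,34,14,23\}$.

Choose 1-certificates $(p_1,p_2),(p_3,p_4)$ and 0-certificates $(q_1,q_3),(q_2,q_4)$. The point $(p_1,q_2,q_3,p_4)$ has no certificate on $12$, $34$, $13$ or $24$, because it would fail to clash with one of these four. So either $(p_1,p_4)$ is a certificate, necessarily of value 1, or $(q_2,q_3)$ is one, necessarily of value 0. Applying the same argument to $(q_1,p_2,p_3,q_4)$, we obtain
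$$(14\in G_1\text{ or }23\in G_0)\quad\text{and}\quad(14\in G_0\text{ or }23\in G_1).$$
Up to duality and renumbering, two cases remain.

*Case 1: both $14$ and $23$ belong to $G_0$.* Then $G_1=\{12,34\}$. Let $\chi_i(d_i)=1$ when $d_i$ occurs in a 1-certificate. Clearly $f(d)=1$ implies $(\chi_1\wedge\chi_2)\vee(\chi_3\wedge\chi_4)=1$.

Conversely, suppose that $\chi_1(d_1)=\chi_2(d_2)=1$. A 0-certificate contained in $d$ would use exactly one of $d_1,d_2$. It would not clash with a 1-certificate containing that decision. So $f(d)=1$. The same holds for agents 3 and 4, and $f$ is a two-team rule.

*Case 2: $23$ belongs to both graphs.* Then $14$ belongs to neither. For $(p,q)\in D_2\times D_3$, put $M(p,q)=f(\cdot,p,q,\cdot)$. If this function is non-constant, its 1-certificates have the form $(d_1,p)$ or $(q,d_4)$, and its 0-certificates have the form $(d_1,q)$ or $(p,d_4)$. Since opposite certificates clash, either all of them use agent 1 or all use agent 4. So $M(p,q)$ depends on that agent alone.

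Both possibilities occur, since agents 1 and 4 have no twins. Non-constant functions of different agents are incomparable. By Lemma 9 with $I=\{2,3\}$, there is therefore exactly one such function $\omega(d_1)$ and exactly one such function $\zeta(d_4)$.

Whenever $M(p,q)=\omega$, its certificates give
$$M(p,q')\ge\omega\quad\text{and}\quad M(p',q)\le\omega\qquad\text{for all }p',q'.\tag{2}$$
Thus each $M(p,q')$ is 1 or $\omega$. In the latter case, (2) applied at $(p,q')$ gives $M(p',q')\le\omega$. In both cases $M(p',q')\le M(p,q')$, so $p$ is greatest. Symmetrically, $q$ is least.

In the same way, $M(p,q)=\zeta$ implies that $p$ is least and $q$ is greatest. Lemma 13, with contestants 2 and 3, shows that $f$ is a duel. ∎

This completes the proofs of Theorems 3 and 4.

## 5 Applying the Classification to Choose an Architecture

**Example 2.** Consider the disjunction of $r\ge2$ conjunctive architectures running in parallel, a multi-decision architecture in the sense of [11]. Each agent issues a subset of $\{1,\dots,r\}$, and the verdict is 1 when these subsets have a common element.

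For $n=r=2$, first delete the decisions $\emptyset$ and then the decisions $\{1,2\}$. The residual is a non-constant parity. So the explicit problems are in P, and the problem for acyclic automata is PSPACE-complete.

For every other $(n,r)$, restrict the decisions to singletons. The resulting rule tests whether all agents name the same index. It has no decisive decision and is not a parity. Every agent has incomparable decisions, whereas at most one agent does in a duel or a two-team rule. By Lemma 5, the architecture is not tame. Its problems are NP-complete and NEXPTIME-complete, respectively.

Because the list is explicit, all tame architectures can be searched at once.

**Corollary 14.** *Given an explicitly listed observation problem, with $n$ part of the input, one can decide in polynomial time whether some tame rule solves it. If so, one can construct its priority list, its default and the local decision functions in polynomial time.*

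*Proof.* While some variable occurs in the remaining system with only one verdict $b$, record the variable and $b$, and delete its constraints. Let $\Phi$ be the system that remains.

Suppose a tame rule solves the problem. No variable of $\Phi$ meets a test of its list, since a variable meeting the earliest such test would violate a constraint of the opposite verdict. So the default solves $\Phi$.

Conversely, suppose a base rule solves $\Phi$. Give each recorded variable a new decision, and test these decisions in the recorded order with the recorded verdicts. Give any unassigned variable an arbitrary old decision. Each deleted constraint is then decided by the variable that caused its deletion.

It remains to test $\Phi$ against base rules. We may assume that all bids and all combinations of bits are available. Only the order of the bids, and whether they are extreme, matters. Hence $N=2|\Phi|+2$ suffices for every duel. This leaves one linear system and $O(n^4)$ instances of 2-SAT. ∎

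The classification of solvability also holds for control problems with finite languages in which every controllable event is fused by $f$ over all $n$ agents. The reductions between observation and control in [20] preserve the rule and finiteness, and take polynomial time for both lists and acyclic automata.

## 6 Conclusion

For finite total fusion rules, three procedures account for every tractable morphism problem, unless P = NP. They are priority elimination, linear algebra modulo 2, and 2-SAT. The last applies to residuals with at most four relevant agents. If five or more agents still matter after decisive decisions have been removed, the residual must be a parity. The same list determines the complexity when finite languages are given by acyclic automata.

The fixed target must be total and have finitely many decisions, although the rule compared against it may be partial. Totality enters already in Lemma 9, where any two different slices must be joined by an arc. We do not classify partial targets or targets with infinitely many decisions.

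## Appendix

We prove Lemma 7. The gadgets are the usual ones from the algebraic theory [9]. The passage to succinct inputs follows the idea of [16, 25].

*Proof of Lemma 7.* **Constants.** We may allow decisions to appear as constants in a system. To remove them, introduce a variable for each decision and add the whole table of $f$ as constraints on these variables.

In any solution, these variables define maps $\alpha_i\colon D_i\to D_i$ with $f\circ\alpha=f$. Decisions with the same image would be twins, so each $\alpha_i$ is a permutation. Applying the inverse permutations to the solution gives every constant its intended value.

**Gadgets.** Let $\rho\subseteq D_i^k$ be a nonempty invariant relation in which no coordinate is constant and no two coordinates always agree. Put $r=|\rho|$.

Take a variable for each tuple in each $D_j^r$, treating $(a,\dots,a)$ as the constant $a$. For each $b$ and all $x^1,\dots,x^r\in f^{-1}(b)$, require verdict $b$ on the variables $(x^1_j,\dots,x^r_j)$, $j=1,\dots,n$. The solutions are exactly the $r$-ary polymorphisms.

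List $\rho$ as the rows of an $r\times k$ matrix. Its columns are $k$ distinct variables, none a constant. Their values lie in $\rho$ by invariance, and the projections realize every member of $\rho$. So this fixed system defines $\rho$ on these variables.

The construction applies to the lift of $\ne$, and to the lift of any clause with at least two literal positions, whenever that lift is invariant. A unit clause is written with its literal repeated. Replacing the constraints of a Boolean system by gadgets, with fresh auxiliary variables for each, preserves solvability. Starting from 3-SAT and using Lemma 2 gives the NP-hardness claims.

**Succinct systems.** Fix finitely many Boolean relations that have gadgets. In a *succinct system*, variables are named by words of a common length $\ell$, given in unary. For each relation, a nondeterministic automaton reads tuples of names in parallel and accepts the tuples constrained by that relation. We reduce its solvability to $\mathrm{Obs}^{\mathrm{aut}}(f)$.

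Replace each constraint by its gadget. Name an auxiliary variable by a tag, identifying the relation and its role in the gadget, followed by the multi-track word $w$ of the constraint. Name an original variable by a common tag followed by its own name. Name a constant by a single letter. In each constraint of the gadget for $w$, every name is then a fixed letter followed by a letter-by-letter image of $w$, possibly empty.

Give each agent a private copy of the naming alphabet as its observable events. The plant first chooses a relation and a constraint of its gadget through an unobservable event, and emits the initial letters of the $n$ names. It then follows the relation's automaton for $\ell$ steps. At each step, it emits an unobservable event identifying the transition, followed by the next letters of the names.

Accepting runs give the strings of $L$. Those whose gadget constraint has verdict 1 give $K$. Finitely many further strings encode the table of $f$. The plant is deterministic, is acyclic because it counts the steps, and has polynomial size. Its observation problem is exactly the substituted system.

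**NEXPTIME-hardness.** Use the Cook–Levin tableau [18] of a fixed nondeterministic machine for a NEXPTIME-complete language. Normalize the machine so that acceptance is indicated in a designated cell of the last row. The tableau has $2^k$ rows and columns, with $k$ polynomial in the input length.

Name each variable by a tape symbol and the binary row and column numbers, written in parallel. Clauses of bounded width require one symbol per cell, legal windows, the correct first row and boundary, and acceptance. Their tuples of names are specified by equality, fixed offsets, and comparison with $k$-bit constants. Automata of polynomial size recognize these conditions. Thus we obtain a succinct system over finitely many clause relations, which proves part 1.

**PSPACE-hardness.** Take a deterministic machine for a PSPACE-complete language. On a given input, write its configurations as words of a common polynomial length. Normalize it to have one accepting configuration $c_{\mathrm{acc}}$, which has no successor.

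For each configuration $c$, take variables $x_c,y_c$. Impose $x_c\ne y_c$, and impose $y_c\ne x_{c'}$ when $c'$ is the successor of $c$. Finally, impose $x_{c_{\mathrm{init}}}\ne x_{c_{\mathrm{acc}}}$. This is a succinct system, since the successor relation is recognized by a synchronous automaton [10].

It is unsolvable exactly when the initial and accepting configurations lie in the same undirected component. By determinism, this happens exactly when the machine accepts. Since PSPACE is closed under complement, part 2 follows. ∎
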